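\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof Of The Distribution-Agnostic Matching Capacity, With Or Without Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized database can often be de-anonymized by matching its rows to those of a noisy copy, even when columns of the copy have been deleted or replicated. Bakirtas and Erkip determined the capacity of this problem when the distributions are unknown and $\omega(\log n)$ matched rows, called seeds, are given, where $n$ is the number of columns. Their proof detects the replicas, detects the deletions, and estimates the distributions before matching any rows. We give a short, self-contained proof that needs none of these three stages. Our scheme picks the repetition pattern and the row permutation under which the most rows pass one empirical mutual information test, and its analysis rests on one counting argument. The scheme never reads the seeds, so the capacity is the same for every seed size, including zero.
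\end{abstract}

\section{Introduction}
\label{sec:introduction}
Removing the names from a database does not protect its users if the rows can be matched to correlated public records~\cite{narayanan}. The information-theoretic limits of such matching were studied by Cullina, Mittal and Kiyavash~\cite{cullina}, and by Shirani, Garg and Erkip~\cite{shirani}, who expressed them through the \emph{database growth rate}.

Bakirtas and Erkip~\cite{seeded,sync} added synchronization errors, in the form of column deletions and replications, and found the matching capacity when the distributions are known and seeds are available. Without seeds, they obtained upper and lower bounds that differ by at most the binary entropy of the deletion probability~\cite[Theorem~5]{sync}. In~\cite[Theorem~1]{agnostic}, which extends~\cite{wifs}, they showed that with $\omega(\log n)$ seeds the capacity is unchanged when the distributions are unknown. We know of no other proof of that theorem. It locates the replicas with a moment estimator for Binomial mixtures, and the deletions with an outlier test on the seeds that runs over all relabelings of the alphabet. It then estimates the three distributions and tests joint typicality with respect to the estimates. The converse is quoted from~\cite{sync}.

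In this paper, we prove the same theorem without showing that the repetition pattern or any distribution can be learned. With $m$ rows and $n$ columns there are only $2^{\mathcal{O}(n)}$ patterns, and all rows share the same one. A fixed pattern supports a constant fraction of false matches with probability $2^{-\omega(m)}$. Hence, with high probability, \emph{no} pattern, right or wrong, supports that many, and any pattern that matches almost all rows matches almost all of them correctly. Seeds play no part in this argument, so it also closes the gap in~\cite[Theorem~5]{sync} for databases with \emph{i.i.d.} entries.

The tools we use are known. Decoding by empirical mutual information is due to Goppa~\cite{goppa} and to Csisz\'ar and K\"orner~\cite{ck}. It has been applied to unknown permutations in image registration~\cite{raman} and in the bee identification problem~\cite{tamir}. The closest precedent for our counting argument is the work of Wang and Hu~\cite[Theorem~1 and Corollary~2]{wanghu} on Gaussian databases with an unknown law. They also extract from a wrong matching a large batch of false matches on disjoint users, and their bound also absorbs a large family of unknown transformations. Their results are stated for Gaussian laws, and we do not invoke them. Our converse is the usual Fano argument, as in~\cite{sync}, and is written out only for completeness. Our contribution is the observation that these tools make detection, estimation and seeds unnecessary in the model of~\cite{agnostic}.

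Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} states the theorem, gives the scheme, and proves both directions. Section~\ref{sec:runtime}, which the theorem does not depend on, discusses runtime, and Section~\ref{sec:conclusion} concludes. The auxiliary statements are proved in the Appendix.

\noindent{\em Notation:} Matrices are bold, $X_i$ is the $i$\textsuperscript{th} row of $\mathbf{X}$, and $[n]=\{1,\dots,n\}$. Logarithms are binary. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy.

\section{Problem Formulation}
\label{sec:problem}
The model is that of~\cite{agnostic}. Fix a distribution $p_X$ on a finite alphabet $\mathcal{X}$, an obfuscation channel $p_{Y|X}$ from $\mathcal{X}$ to $\mathcal{X}$, and a repetition distribution $p_S$ on $\{0,\dots,s_{\max}\}$. The number of users is $m=m_n$.

\begin{defn}{\textbf{(Database, Pattern And Permutation)}}
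The \emph{anonymized database} $\mathbf{X}$ is an $m\times n$ matrix with \emph{i.i.d.} entries of law $p_X$. The \emph{repetition pattern} $S^n$ has \emph{i.i.d.} entries of law $p_S$. The \emph{anonymization function} $\sigma$ is a uniform permutation of $[m]$. The three are independent.
\end{defn}

\begin{defn}{\textbf{(Labeled Correlated Database)}}
Let $Z_{i,j}$ be the string of $S_j$ outputs obtained by sending $X_{i,j}$ through $p_{Y|X}$ a total of $S_j$ times, with fresh independent noise at every use. The string is empty if $S_j=0$. Let $U_i$ be the concatenation of $Z_{i,1},\dots,Z_{i,n}$, which has length $K=\sum_j S_j$ and does not show the boundaries. The \emph{labeled correlated database} $\mathbf{Y}$ is the $m\times K$ matrix with rows $Y_{\sigma(i)}=U_i$.
\end{defn}

\begin{defn}{\textbf{(Seeds)}}
The \emph{seeds} $(\mathbf{G}^{(1)},\mathbf{G}^{(2)})$ are $\Lambda_n\ge0$ further row pairs, generated like $(X_i,U_i)$ with the same $S^n$ and presented in matched order. Given $S^n$, they are independent of $(\mathbf{X},\mathbf{Y},\sigma)$.
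\end{defn}

\begin{defn}{\textbf{(Distribution-Agnostic Matching Capacity)}}
A \emph{scheme} computes an estimate $\hat\sigma$ from $(\mathbf{X},\mathbf{Y},\mathbf{G}^{(1)},\mathbf{G}^{(2)})$ without using $p_X$, $p_{Y|X}$ or $p_S$. Its error probability is
\begin{align}
P_e\triangleq\frac1m\sum_{i=1}^m\Pr(\hat\sigma(i)\neq\sigma(i)).
\end{align}
The \emph{growth rate} $R=\lim_{n\to\infty}\frac1n\log m_n$ is \emph{achievable} if some scheme has $P_e\to0$. The \emph{capacity} $C$ is the supremum of the achievable rates.
\end{defn}

\begin{rem}{\textbf{(Assumptions)}}
As in~\cite{agnostic}, a scheme may use $\mathcal{X}$ and $s_{\max}$, and only rates $R>0$ are considered. We set $C=0$ if none is achievable.
\end{rem}

Besides the basic rules for entropy, we use two classical facts. The first is Fano's inequality~\cite[Chapter~2]{cover}: if $A$ takes at most $m$ values, then $H(A|\hat A)\le1+\Pr(\hat A\ne A)\log m$. The second comes from the method of types~\cite[Chapter~2]{ck}.

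\begin{defn}{\textbf{(Empirical Mutual Information)}}
The \emph{joint type} of $x^n$ and $z^n$ is the empirical distribution of the pairs $(x_j,z_j)$, $j\in[n]$. Its mutual information is denoted by $\hat I(x^n;z^n)$.
\end{defn}

\begin{prop}{\textbf{(Type Bound)}}\label{prop:types}
Let $\mathcal{Z}$ be a finite set, let $z^n\in\mathcal{Z}^n$ be fixed, and let $X^n$ be i.i.d.\ with law $p_X$. For every real $t$,
\begin{align}
\Pr\big(n\hat I(X^n;z^n)\ge t\big)\le(n+1)^{|\mathcal{X}||\mathcal{Z}|}\,2^{-t}.
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{app:types}.
\end{proof}

\section{Main Result}
\label{sec:main}

\begin{thm}{\textbf{(Distribution-Agnostic Matching Capacity)}}\label{thm:main}
For all $p_X$, $p_{Y|X}$ and $p_S$, and for every seed size $\Lambda_n\ge0$,
\begin{align}
C=I(X;Y^S|S).
\end{align}
Here $X\sim p_X$ and $S\sim p_S$ are independent, and $Y^S=Y_1,\dots,Y_S$ are conditionally independent outputs of $p_{Y|X}$ on input $X$.
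\end{thm}

The case $\Lambda_n=\omega(\log n)$ is~\cite[Theorem~1]{agnostic}. We define the scheme in Section~\ref{subsec:scheme}, bound its false matches in Section~\ref{subsec:false}, and prove the theorem in Section~\ref{subsec:proof}. Section~\ref{subsec:noiseless} specializes it to the case without noise.

\subsection{De-Anonymization Scheme}
\label{subsec:scheme}
Let $\mathcal{Z}$ be the finite set of strings over $\mathcal{X}$ of length at most $s_{\max}$, including the empty string. We treat each such string as one letter. A \emph{candidate} is a vector $s\in\{0,\dots,s_{\max}\}^n$ whose entries sum to $K$. For a row $y\in\mathcal{X}^K$, let $y[s]\in\mathcal{Z}^n$ be the result of cutting $y$ into consecutive pieces of lengths $s_1,\dots,s_n$. In particular, $S^n$ is a candidate, and $U_i[S^n]=(Z_{i,1},\dots,Z_{i,n})$. The scheme is as follows:
\begin{enumerate}[label=\textbf{(\roman*)}]
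\item Say that a candidate $s$ \emph{accepts} a pair of rows $(x,y)$ if
\begin{align}
n\hat I(x;y[s])\ge\log m+\sqrt n,\label{eq:test}
\end{align}
and that it \emph{rejects} the pair otherwise.
\item Among all candidates $s$ and permutations $\pi$ of $[m]$, choose a pair $(\hat s,\hat\sigma)$ that maximizes the number of $i$ for which $s$ accepts $(X_i,Y_{\pi(i)})$. Output $\hat\sigma$.
\end{enumerate}

\subsection{False Matches Under All Patterns}
\label{subsec:false}
Given $S^n$ and $\sigma$, the rows $X_i$ and $U_l$ of two different users are independent. By Proposition~\ref{prop:types}, every fixed candidate $s$ therefore satisfies, for $i\ne l$,
\begin{align}
\Pr\big(s\text{ accepts }(X_i,U_l)\,\big|\,S^n,\sigma\big)\le\frac{\rho_n}{m},
\qquad\text{where }\rho_n\triangleq(n+1)^{|\mathcal{X}||\mathcal{Z}|}2^{-\sqrt n}\to0.\label{eq:pair}
\end{align}
The next lemma turns this into a bound for all candidates and permutations at once.

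\begin{lem}{\textbf{(Few False Matches)}}\label{lem:false}
Let
\begin{align}
F\triangleq\max_{s,\pi}\big|\{i:\pi(i)\ne\sigma(i)\text{ and }s\text{ accepts }(X_i,Y_{\pi(i)})\}\big|.
\end{align}
Then, for every integer $k\ge1$,
\begin{align}
\Pr(F\ge3k)\le(s_{\max}+1)^n\,2^m\rho_n^k.
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}
\noindent\emph{Achievability.} Let $0<R<I(X;Y^S|S)$, and let $N$ be the number of true pairs $(X_i,U_i)$ that $S^n$ rejects. Since $(S^n,\sigma)$ competes in step (ii), $\hat s$ rejects at most $N$ of the pairs $(X_i,Y_{\hat\sigma(i)})$. Of the pairs that it accepts, at most $F$ are mismatched. Thus
\begin{align}
\big|\{i:\hat\sigma(i)\ne\sigma(i)\}\big|\le N+F.\label{eq:errors}
\end{align}

For each $i$, the pairs $(X_{i,j},Z_{i,j})$, $j\in[n]$, are \emph{i.i.d.} copies of $(X,Z)$, where $Z$ is the string $Y^S$. The length of $Z$ is $S$, which is independent of $X$, so $I(X;Z)=I(X;Y^S|S)$. By the law of large numbers and the continuity of mutual information, $\hat I(X_i;U_i[S^n])$ tends to this value in probability. The threshold in~\eqref{eq:test}, divided by $n$, tends to the smaller value $R$. Hence
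\begin{align}
\eta_n\triangleq\frac{\mathbb{E}[N]}{m}=\Pr\big(S^n\text{ rejects }(X_1,U_1)\big)\to0.\label{eq:true}
\end{align}

Fix $\epsilon>0$ and put $k=\lceil\epsilon m\rceil$. For large $n$ we have $n\le m$ and $\rho_n\le1$, so~\eqref{eq:errors} and Lemma~\ref{lem:false} give
\begin{align}
P_e\le\eta_n+\frac{3k}{m}+\Pr(F\ge3k)
\le\eta_n+\frac{3k}{m}+\big(2(s_{\max}+1)\rho_n^{\epsilon}\big)^m\longrightarrow3\epsilon.
\end{align}
The scheme does not depend on $\epsilon$, so $P_e\to0$.

\smallskip
\noindent\emph{Converse.} Consider any scheme, even one that knows the distributions, and write $\mathbf{Z}=(Z_{i,j})$. Then
\begin{align}
I(\sigma;\hat\sigma)&\le I(\sigma;\mathbf{X},\mathbf{Y}|S^n)\label{eq:c1}\\
&=I(\sigma;\mathbf{X}|\mathbf{Y},S^n)\le I(\mathbf{X};\sigma,\mathbf{Y}|S^n)\label{eq:c2}\\
&=I(\mathbf{X};\mathbf{Z}|S^n)=mn\,I(X;Y^S|S).\label{eq:c3}
\end{align}
Line~\eqref{eq:c1} is data processing, since $\sigma$ is independent of $S^n$ and the seeds are independent of $(\mathbf{X},\mathbf{Y},\sigma)$ given $S^n$. Line~\eqref{eq:c2} uses the chain rule and $I(\sigma;\mathbf{Y}|S^n)=0$, which holds because the rows $U_i$ are \emph{i.i.d.} given $S^n$. For~\eqref{eq:c3}, note that given $S^n$, the pairs $(\sigma,\mathbf{Y})$ and $(\sigma,\mathbf{Z})$ determine each other, $\sigma$ is independent of $(\mathbf{X},\mathbf{Z})$, and the $mn$ pairs $(X_{i,j},Z_{i,j})$ are independent.

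On the other hand, $m!\ge(m/e)^m$ and Fano's inequality give
\begin{align}
I(\sigma;\hat\sigma)\ge\log m!-\sum_{i=1}^mH\big(\sigma(i)\,\big|\,\hat\sigma(i)\big)\ge m\log\frac me-m(1+P_e\log m).
\end{align}
Together, these bounds yield $(1-P_e)\log m\le n\,I(X;Y^S|S)+\log(2e)$. If $P_e\to0$, dividing by $n$ gives $R\le I(X;Y^S|S)$. \qed

\subsection{No-Obfuscation Setting}
\label{subsec:noiseless}
The second theorem of~\cite{agnostic} removes the seeds when there is no noise, by a separate argument on the uniqueness of column histograms. It is now a special case.

\begin{cor}{\textbf{(Capacity Without Obfuscation~\cite[Theorem~2]{agnostic})}}
If $p_{Y|X}$ is the identity channel, then $C=(1-p_S(0))H(X)$ for every seed size.
\end{cor}
\begin{proof}
Here $I(X;Y^S|S=r)$ equals $H(X)$ for $r\ge1$ and $0$ for $r=0$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Runtime}
\label{sec:runtime}
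The capacity places no limit on computation, but the two schemes differ in cost. For each candidate, step (ii) asks for a maximum matching in the bipartite graph of accepted pairs. There are at most $(s_{\max}+1)^n=m^{\log(s_{\max}+1)/R+o(1)}$ candidates. For fixed $R>0$ our scheme is therefore polynomial in $m$, but it is slower than the $\mathcal{O}(m^2n)$ scheme of~\cite{agnostic}. When seeds are available, the same statistic recovers that runtime.

\begin{prop}{\textbf{(Faster Matching With Seeds)}}\label{prop:fast}
If $\Lambda_n=\omega(\log n)$, every rate $0<R<I(X;Y^S|S)$ is achieved by a scheme that uses $\mathcal{O}(m^2n)$ operations.
\end{prop}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived the distribution-agnostic matching capacity from the type bound, the law of large numbers, one counting argument, and Fano's inequality. Because the repetition pattern is shared by all rows, searching over it costs nothing in rate, and seeds do not affect the capacity. We do not know whether the capacity can always be reached in $\mathcal{O}(m^2n)$ operations without them.

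\appendices

\section{Proof of Proposition~\ref{prop:types}}
\label{app:types}
If $(x^n,z^n)$ has joint type $Q$, then
\begin{align}
\prod_{j=1}^np_X(x_j)=2^{-nH_Q(X)-nD(Q_X\|p_X)}\le2^{-nH_Q(X)}=2^{-nI_Q(X;Z)}\prod_{j=1}^nQ_{X|Z}(x_j|z_j).
\end{align}
For fixed $Q$, the last product sums to at most $1$ over $x^n$. So the joint type equals $Q$ with probability at most $2^{-nI_Q(X;Z)}$. Now sum over the joint types with $nI_Q(X;Z)\ge t$, of which there are at most $(n+1)^{|\mathcal{X}||\mathcal{Z}|}$. \qed

\section{Proof of Lemma~\ref{lem:false}}
\label{app:false}
Condition on $S^n$ and $\sigma$. The set of candidates is then fixed, and the records $(X_i,U_i)$ of the $m$ users are independent.

Suppose that $F\ge3k$, and let $(s,\pi)$ attain $F$. Each index $i$ counted by $F$ gives an ordered pair $(i,l)$ of different users, with $l=\sigma^{-1}(\pi(i))$, such that $s$ accepts $(X_i,U_l)$. A user occurs at most once as a first entry and at most once as a second entry, so each pair shares a user with at most two other pairs. Choosing greedily, we find $k$ pairs on $2k$ distinct users, all accepted by $s$.

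There are at most $(s_{\max}+1)^n$ choices for $s$, at most $2^m$ for the set of first entries, and at most $m^k$ for their partners. For a fixed choice, the $k$ acceptance events depend on disjoint sets of records, so they are independent. By~\eqref{eq:pair} and the union bound,
\begin{align}
\Pr(F\ge3k\,|\,S^n,\sigma)\le(s_{\max}+1)^n\,2^m\,m^k\Big(\frac{\rho_n}{m}\Big)^k=(s_{\max}+1)^n\,2^m\rho_n^k.
\end{align}
Averaging over $S^n$ and $\sigma$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:fast}}
\label{app:fast}
Keep $\Lambda=\min\{\Lambda_n,n\}=\omega(\log n)$ seeds. Assign each column of $\mathbf{G}^{(2)}$ to a column of $\mathbf{G}^{(1)}$ with which it has the largest empirical mutual information. Let $\hat S_j$ be the number of columns assigned to column $j$. Let $\hat\sigma(i)$ be the first $l$ for which $\hat S^n$ accepts $(X_i,Y_l)$, and choose it arbitrarily if $\hat S^n$ is not a candidate or no such $l$ exists. This takes $\mathcal{O}(n^3+m^2n)=\mathcal{O}(m^2n)$ operations.

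Since $I(X;Y^S|S)>0$, a single channel output $Y$ is not independent of $X$, so $\gamma\triangleq I(X;Y)/2>0$. Condition on $S^n$ and fix a column of $\mathbf{G}^{(2)}$. Every column of $\mathbf{G}^{(1)}$ other than its source is independent of it. By Proposition~\ref{prop:types}, such a column scores at least $\gamma$ with probability at most $(\Lambda+1)^{|\mathcal{X}|^2}2^{-\gamma\Lambda}$.

By continuity, there is a constant $\theta>0$ such that the source column scores more than $\gamma$ whenever all entries of the joint type are within $\theta$ of those of $p_{X,Y}$. Each of these $|\mathcal{X}|^2$ entries is an average of $\Lambda$ independent indicators. By Hoeffding's inequality~\cite{hoeffding}, it deviates from its mean by more than $\theta$ with probability at most $2e^{-2\theta^2\Lambda}$.

Both bounds are $n^{-\omega(1)}$, and there are at most $s_{\max}n^2$ pairs of columns, so $\Pr(\hat S^n\ne S^n)\to0$. If $\hat S^n=S^n$, row $i$ is mismatched only when $S^n$ rejects its true pair or accepts one of its $m-1$ false pairs. By~\eqref{eq:pair} and~\eqref{eq:true},
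\begin{align}
P_e\le\Pr(\hat S^n\ne S^n)+\eta_n+\rho_n\to0,
\end{align}
as claimed. \qed

\end{document}
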